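# Nonparametric Identification of Multivariate Mixtures with Infinitely Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Three conditionally independent variables identify a finite mixture when the component distributions of two of them are linearly independent and those of the third are distinct. We determine what must replace linear independence when there are infinitely many components. Throughout, the third variable is only required to have distinct component distributions, and it may be binary. For a countable mixture, let $\rho_n$ be the mass of the components from the $n$th on, divided by the product of the smallest singular values of the first $n$ component distributions of the two variables. A mixture with $\rho_n\to0$ is identified among all mixtures with bounded $\rho_n$. Boundedness alone is not enough: we construct a continuum of observationally equivalent mixtures with bounded $\rho_n$. For a general latent variable, discrete or continuous, we attach concave rates $\varphi_1,\varphi_2$ to the completeness of the two variables. The class of models with these rates is identified if and only if $\liminf_{\delta\to0}\varphi_1(\delta)\varphi_2(\delta)/\delta=0$. For power rates, the exponents must sum to more than one. The sufficient condition holds almost surely for Dirichlet process mixtures whose random components satisfy an anti-concentration condition. Under exponential tails, Lipschitz densities, polynomially decaying singular values and a finite-valued third variable, polynomial functionals of the mixture can be estimated at the root-$N$ rate up to logarithms.

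Key words and phrases: completeness; Dirichlet process; infinite mixture; latent variable; nonparametric identification; source condition

## 1 Introduction: mixtures with infinitely many subpopulations

Let $X_1,X_2,X_3$ be independent conditional on an unobserved variable $Z$ with distribution $\mu$, so that the observed distribution is

$$F=\int F^1(\cdot|z)\otimes F^2(\cdot|z)\otimes F^3(\cdot|z)\,\mu(dz). \tag{1}$$

All variables take values in standard Borel spaces, so each $X_j$ may be a block of variables. When $Z$ is discrete, we write

$$F=\sum_{m}\pi^m\,F^{1m}\otimes F^{2m}\otimes F^{3m},\qquad \pi^m>0,\quad\sum_m\pi^m=1. \tag{2}$$

The question is whether $F$ determines the mixing distribution and the component distributions when neither is restricted parametrically.

Kasahara and Shimotsu (2007) relate the number of identifiable subpopulations to the variation in the data. They identify $M$ components when two $M\times M$ matrices of component probabilities, $L_1$ and $L_2$, are nonsingular and $X_3$ distinguishes the components. Continuous data therefore allow any finite $M$. They contrast this with the non-identifiability of a model with a continuous random effect, shown by Hall and Zhou (2003). This paper locates the boundary between the two cases.

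The finite case is well understood; see Kruskal (1977), Allman et al. (2009), Bonhomme et al. (2016), and Kwon and Mbakop (2021). Lim and Comon (2014) extend Kruskal's theorem to infinite-dimensional spaces, and Bhaskara et al. (2014) make it robust to perturbations. In both papers the number of components is finite. One cannot simply let $M$ grow in the eigenvalue argument. That argument inverts $L_1'\,\mathrm{diag}(\pi^1,\dots,\pi^M)L_2$, which becomes singular when mass $\pi^M$ is removed. With geometrically decreasing proportions, the neglected components carry mass of that same order.

For continuous $Z$, Hu and Schennach (2008) state an identification theorem under injectivity of two integral operators. Deaner (2023) and Guo et al. (2025) discuss this condition in terms of completeness. The condition carries no rate, and we do not use that theorem. A related literature assumes that certain integral equations have exact solutions, called bridge functions (Miao et al., 2018).

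We show that identification is governed by the *rate* of completeness. Bounded completeness says that a bounded reweighting of the subpopulations which leaves the distribution of $X_j$ unchanged is trivial. Completeness at rate $\varphi_j$ says that a reweighting which moves that distribution by $\delta$ moves the relevant latent averages by $O(\varphi_j(\delta))$. Bridge functions give the rate $\delta$. Our main result, Proposition 3, is that the class of models with concave rates $\varphi_1,\varphi_2$ and distinct conditional distributions of $X_3$ is identified exactly when

$$\liminf_{\delta\to0}\frac{\varphi_1(\delta)\varphi_2(\delta)}{\delta}=0. \tag{3}$$

With equal rates, $o(\sqrt\delta)$ suffices and $O(\sqrt\delta)$ does not. For countable mixtures we obtain a sharp comparison between the tail of the mixing proportions and the conditioning of $L_1$ and $L_2$. The condition covers Dirichlet process mixtures in which the relevant bridge functions do not exist.

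Rates of this kind are known as source conditions in the theory of inverse problems. Their appearance through a product resembles double robustness for linear functionals (Bennett et al., 2023). Here, however, the two factors belong to two different candidate models, and the operators are unknown. Our counterexample borrows a device from the indeterminate moment problem, where a family of discrete measures is obtained from the level sets of one meromorphic function (Akhiezer, 1965).

Section 2 defines the rates. Section 3 establishes non-identifiability at the boundary, and Section 4 gives the necessary and sufficient condition. Section 5 contains two applications, and Section 6 treats estimation. All proofs are in the Appendix.

## 2 Completeness with a rate

Let $\|\nu\|$ be the total variation norm of a signed measure, normalized so that a probability has norm one. For bounded measurable $g$, define $A_jg(z)=E[g(X_j)|Z=z]$.

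Two models are *the same up to relabelling* if $(F^1(\cdot|Z),F^2(\cdot|Z),F^3(\cdot|Z))$ has the same distribution in both. A class of models is *identified* if any two members with the same $F$ are the same up to relabelling.

**Assumption 1 (distinctness)** *The map $z\mapsto F^3(\cdot|z)$ is one-to-one.*

For a bounded function $h$ and $0<\delta\le1$, define

$$\omega_j(h,\delta)=\sup\left\{|E[h(Z)w(Z)]|:\ |w|\le1,\ \Big\|\int w(z)F^j(\cdot|z)\mu(dz)\Big\|\le\delta\right\},\qquad j=1,2.$$

We need to control this quantity only on the set $\mathcal H_j$ of products

$$h=A_jg\cdot A_3c_1\cdots A_3c_l,\qquad l\ge0,\quad g,c_1,\dots,c_l\text{ bounded}.$$

A *rate* is a continuous, concave, nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. In particular, $\varphi(\delta)\ge\delta$. We call $X_j$ *$\varphi$-complete* if $\omega_j(h,\delta)=O(\varphi(\delta))$ as $\delta\to0$ for every $h\in\mathcal H_j$. The constant may depend on $h$ and on the model. Under Assumption 1 the functions $A_3c$ generate the $\sigma$-field of $Z$, so $\varphi$-completeness implies bounded completeness.

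The following standard duality expresses $\omega_j$ as a trade-off between the bias and the size of an approximate bridge function.

**Lemma 1** *$\omega_j(h,\delta)=\inf_g\{E|h(Z)-A_jg(Z)|+\delta\|g\|_\infty\}$, where $g$ ranges over bounded measurable functions.*

For the countable mixture (2), we have $\omega_j(h,\delta)\le\|h\|_\infty\Omega_j(\delta)$, where

$$\Omega_j(\delta)=\sup\Big\{\sum_m\pi^m|w_m|:\ |w_m|\le1,\ \Big\|\sum_m\pi^mw_mF^{jm}\Big\|\le\delta\Big\}.$$

List the components in any fixed order $m=1,2,\dots$, and define

$$\tau_n=\sum_{m\ge n}\pi^m,\qquad \sigma_{jn}=\min_{\sum_{m\le n}|x_m|=1}\Big\|\sum_{m\le n}x_mF^{jm}\Big\|,\qquad \rho_n=\frac{\tau_n}{\sigma_{1n}\sigma_{2n}}. \tag{4}$$

Thus $\sigma_{jn}$ is the smallest singular value, from $\ell^1$ to total variation, of the first $n$ component distributions of $X_j$. We set $\rho_n=\infty$ if the denominator vanishes. For a mixture with $M<\infty$ components and $\sigma_{1M}\sigma_{2M}>0$, we set $\rho_n=0$ for $n>M$.

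## 3 Non-identifiability at the boundary

Suppose that, for each of $X_1$ and $X_2$, one component distribution is an infinite linear combination of the others. Let the coefficients have sizes $s_m$ and $t_m$, respectively, and let $\pi^m$ be of order $s_mt_m$. To exploit the first relation by reweighting, one would need weights of order $1/t_m$, which are unbounded. The relations are therefore compatible with bounded completeness. The next proposition shows that the two relations can nevertheless be used together to change the model without changing $F$.

**Proposition 1** *Let $s_m,t_m>0$ satisfy $s_1=t_1=1$, $s_{m+1}\le s_m/20$ and $t_{m+1}\le t_m/20$. There is a continuum of countable mixtures, with $X_1,X_2$ integer-valued and $X_3$ binary, that have the following properties.*

*(a) They satisfy Assumption 1 and generate the same $F$, and no two are the same up to relabelling.*

*(b) Each satisfies, for a constant $C$,*

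$$\Omega_1(\delta)\le C\inf_n\,(t_n+\delta/s_n),\qquad \Omega_2(\delta)\le C\inf_n\,(s_n+\delta/t_n). \tag{5}$$

*(c) If $s_m=t_m=20^{1-m}$, each has bounded $\rho_n$, and $\Omega_j(\delta)=O(\sqrt\delta)$ for $j=1,2$.*

Adding independent uniform variables on $(0,1)$ to $X_1$ and $X_2$ makes them continuously distributed and changes none of these properties.

## 4 A necessary and sufficient condition for nonparametric identification

### 4.1 General case

Fix functions $g,f,c_1,\dots,c_l$ bounded in absolute value by one, and consider

$$\psi=E\big[A_1g(Z)\,A_2f(Z)\,A_3c_1(Z)\cdots A_3c_l(Z)\big]. \tag{6}$$

These are the moments we would observe if $X_3$ were replicated $l$ times for the same individual. Under Assumption 1 they determine the model. The data give them directly only for $l\le1$.

The idea is to compare two candidate models. In the first, Lemma 1 lets us represent the product $A_3c_1\cdots A_3c_l$ approximately by a function of $X_1$. In the second, we represent the corresponding product by a function of $X_2$. The single observed copy of $X_3$ then transfers the factors from $X_1$ to $X_2$, one at a time. Each transfer costs a bias in one model multiplied by the size of a function chosen in the other.

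Mark the quantities of the second model with a bar. For $i=0,\dots,l$, let

$$h_i=A_1g\cdot A_3c_1\cdots A_3c_i,\qquad \bar h_i=\bar A_2f\cdot\bar A_3c_{i+1}\cdots\bar A_3c_l.$$

**Proposition 2** *Take any two models of the form (1) and any $\delta\in(0,1]$. Let $a=\delta+\max_i\omega_1(h_i,\delta)$ and $b=\delta+\max_i\bar\omega_2(\bar h_i,\delta)$. Then*

$$|\psi-\bar\psi|\le(2l+1)\,\frac{ab}{\delta^2}\,\big(2\delta+\|F-\bar F\|\big). \tag{7}$$

Together, Propositions 1 and 2 yield the main result.

**Proposition 3** *Let $\varphi_1,\varphi_2$ be rates. The class of all models (1) that satisfy Assumption 1 and in which $X_j$ is $\varphi_j$-complete, $j=1,2$, is identified if and only if (3) holds. When (3) fails, the class remains unidentified if $Z$ is required to be countably supported. It also remains unidentified if $Z$ is required to be real with a bounded Lebesgue density.*

For $\varphi_j(\delta)=\delta^{\theta_j}$ with $0<\theta_j\le1$, the condition is $\theta_1+\theta_2>1$. A strong measurement can therefore compensate for a weak one. If $\varphi_1(\delta)=\delta$, any rate $\varphi_2$ will do.

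### 4.2 Countable mixtures

For countable mixtures, the rates need not be specified in advance.

**Proposition 4** *Let two mixtures of the form (2) satisfy Assumption 1 and generate the same $F$. If $\rho_n\to0$ in one and $\rho_n$ is bounded in the other, they are the same up to relabelling. The conclusion can fail if $\rho_n$ is only bounded in both.*

**Remark 1**

1. *A finite mixture with nonsingular $L_1$ and $L_2$ has $\rho_n=0$ eventually. Proposition 4 thus extends the identification result of Kasahara and Shimotsu (2007) to $M=\infty$.*

2. *The denominator in (4) does not contain $\pi^n$. No gap between successive mixing proportions is needed. Nor is any uniform separation of the distributions $F^{3m}$ needed.*

3. *Some restriction on the competing mixture is unavoidable, because a component can in general be split in two without changing $F$.*

4. *Proposition 3 characterizes identified classes. An individual model may be identified within a class for which (3) fails. We do not determine whether stronger assumptions on $X_3$, or on further variables, move the boundary.*

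## 5 Two applications

### 5.1 Dirichlet process and Pitman–Yor mixtures

Infinite mixtures of product distributions are common in Bayesian nonparametrics; Dunson and Xing (2009) treat categorical data. Let $\pi^m=V_m\prod_{i<m}(1-V_i)$ with independent $V_i\sim\mathrm{Beta}(1-d,\alpha+id)$, where $\alpha>0$. The case $d=0$ gives the Dirichlet process, and $0<d<1$ gives the Pitman–Yor process (Ishwaran and James, 2001). Let the triples $(F^{1m},F^{2m},F^{3m})$ be iid across $m$.

**Assumption 2** *The random distribution $F^{31}$ has an atomless law. For $j=1,2$ and every $n$, there is an $n$-dimensional space of bounded functions in which every $g$ with $\|g\|_\infty=1$ satisfies*

$$\mathbb P\Big(\Big|\int g\,dF^{j1}\Big|\le\varepsilon\Big)\le D_n\varepsilon\qquad\text{for all }\varepsilon>0.$$

**Corollary 1** *Suppose Assumption 2 holds, and either (i) $d=0$ and $\log D_n=o(n)$, or (ii) $D_n=O(n^q)$ for some $q\ge0$ and $0<d<1/(2q+9)$. Then, almost surely, Assumption 1 holds and $\rho_n\to0$. The mixture is therefore identified among all mixtures that satisfy Assumption 1 and have bounded $\rho_n$.*

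For example, let $F^{jm}$, $j=1,2$, have the density

$$1+\sum_{i\ge1}b_i\,\xi_{jmi}\cos(\pi ix),\qquad 0\le x\le1.$$

Here the $\xi_{jmi}$ are iid uniform on $[-1,1]$, and the $b_i$ are positive and decreasing with $\sum b_i<1$. A combination of the first $n$ cosines with sup norm one has a coefficient of size at least $1/n$. Conditioning on all the $\xi$'s except the corresponding one gives $D_n=2n/b_n$. Case (i) therefore covers all $b_i$ that decay subexponentially, including choices that make the densities infinitely differentiable.

Suppose also that $X_3$ is binary, with success probabilities $p^m$ that are iid uniform and independent of the $\xi$'s. Almost surely, there are then components whose densities of $X_1$ are arbitrarily close while their $p^m$ differ by more than $1/2$. Hence no bounded $g$ satisfies $A_1g(m)=p^m$ for all $m$, and the same is true for $X_2$. Identification holds here without bridge functions.

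### 5.2 Continuous latent variables

Let $Z$ take values in a Euclidean space, with conditional distributions defined at every point of that space. Let $C^\gamma$ denote the usual space of bounded functions with smoothness $\gamma$. Fix positive integers $\beta_1,\beta_2$ and a non-integer $\gamma$ with $0<\gamma<\min(\beta_1,\beta_2)$.

**Assumption 3** *For $j=1,2,3$, $A_jg\in C^\gamma$ whenever $g$ is bounded. For $j=1,2$, every $h\in C^{\beta_j}$ equals $A_jg$ for some $g$ with $\|g\|_\infty\le C\|h\|_{C^{\beta_j}}$.*

**Corollary 2** *If $\gamma/\beta_1+\gamma/\beta_2>1$, the class of models satisfying Assumptions 1 and 3 is identified.*

The errors need not be additive or independent of $Z$. When $\beta_1=\beta_2=\beta$, the conditional distributions need only be slightly more than $\beta/2$ times differentiable in $z$.

As an illustration, take $\beta_1=\beta_2=2$ and $1<\gamma<2$. The class contains every model in which $X_1,X_2$ equal a scalar $Z$ plus standard Laplace errors and $X_3$ is binary with an injective success probability in $C^\gamma$. In this case $g=h-h''$. Normal errors do not satisfy Assumption 3.

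## 6 Estimation

Inequality (7) also controls sampling error. Let $X_1,X_2\in[0,1]$, and let $X_3$ take finitely many values. For a known $K\ge1$, let $\mathcal K$ be the class of mixtures (2) whose component densities of $X_1$ and $X_2$ are $K$-Lipschitz and which satisfy

$$\tau_n\le Ke^{-n/K},\qquad\sigma_{jn}\ge n^{-K}/K,\qquad j=1,2,$$

for all $n$ not exceeding the number of components. Consider the functional (6) when $g$ and $f$ are the indicators of sets $S_1$ and $S_2$.

Given $N\ge2$ iid observations, set $n=\lceil K\log(KN)\rceil$ and $J=\lceil2K^2n^K\rceil$. Divide the range of $X_j$, $j=1,2$, into $J$ equal intervals, and split each interval according to membership in $S_j$. Choose a member of $\mathcal K$ whose table of cell probabilities minimizes the $\ell^1$ distance to the empirical table, up to $1/N$. Let $\hat\psi$ be its value of (6).

**Proposition 5** *Uniformly over $\mathcal K$, $E|\hat\psi-\psi|=O\big(N^{-1/2}(\log N)^{3K}\big)$.*

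The number of components does not have to be estimated, and it may be infinite.

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $L(w,g)=E[(h-A_jg)w]+\delta\|g\|_\infty$, with $w$ in the unit ball of $L^\infty(\mu)$. This ball is weak-$*$ compact. The function $L$ is affine and weak-$*$ continuous in $w$, and convex in $g$. The minimax theorem of Fan (1953) therefore gives $\inf_g\sup_wL=\sup_w\inf_gL$.

The left side is the infimum in the lemma. On the right side, $\inf_gL$ equals $E[hw]$ if $\|\int wF^jd\mu\|\le\delta$, and $-\infty$ otherwise. Since the constraint is symmetric in $w$, the supremum is $\omega_j(h,\delta)$. □

### 7.2 Proof of Proposition 1

We label the components $m=0,1,2,\dots$ and put $r=1/20$ and $s_0=t_0=1$. The constants in $C$, $O(\cdot)$ and $\asymp$ are absolute.

*Step 1: the first mixture.* For $m\ge1$, let $y_m=(-1)^{m-1}s_m$ and $\tilde y_m=t_m$. Let $y_0=-\sum_{m\ge1}y_m$ and $\tilde y_0=-\sum_{m\ge1}\tilde y_m$. Both are negative and of order one. The signs $e_m=\mathrm{sign}(y_m\tilde y_m)$ are $+,+,-,+,-,\dots$, so their partial sums are bounded.

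For $m\ge1$, let $G_m$ be the distribution on $\{1,2,\dots\}$ with $G_m(i)$ proportional to $5^{-|i-m|}$. Its normalizing constant lies in $[1,3/2]$. Hence $G_m(m)\ge2/3$, and

$$\Big\|\sum_{m\ge1}x_mG_m\Big\|\ge\sum_{m\ge1}|x_m|\,(2G_m(m)-1)\ge\tfrac13\sum_{m\ge1}|x_m|. \tag{8}$$

Set $F^{1m}=F^{2m}=G_m$ for $m\ge1$, and define $F^{10}$ and $F^{20}$ by

$$\sum_{m\ge0}y_mF^{1m}=0,\qquad\sum_{m\ge0}\tilde y_mF^{2m}=0. \tag{9}$$

Both have total mass one. They are positive, because $G_m\le\frac32 5^{m-1}G_1$ implies $\sum_{m\ge2}r^{m-1}G_m\le G_1/2$. The same bound shows that

$$F^{jm}(i)\asymp5^{-|i-m|}\qquad\text{for all }m\ge0,\ i\ge1. \tag{10}$$

Let $\zeta_0=1$. Choose $\zeta_1,\zeta_2,\dots$ so that each of $\zeta_m$, $\zeta_m|y_m|$ and $\zeta_m|\tilde y_m|$ grows by a factor of at least $1/r$ at every step. Complete the model by

$$\mathbb P(X_3=1|m)=\frac1{1+\zeta_m},\qquad\pi^m\propto|y_m\tilde y_m|\,(1+1/\zeta_m).$$

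*Step 2: three meromorphic functions.* For bounded sequences $u,v$ and small $\varepsilon>0$, define

$$Y_u(\zeta)=\sum_m\frac{y_mu_m\zeta_m}{\zeta-\zeta_m},\qquad \tilde Y_v(\zeta)=\sum_m\frac{\tilde y_mv_m\zeta_m}{\zeta-\zeta_m},\qquad\Delta(\zeta)=\frac1\varepsilon+\sum_m\frac{e_m\zeta}{\zeta-\zeta_m}.$$

The series converge locally uniformly away from the $\zeta_m$. Consider the annulus $\zeta_n/2\le|\zeta|\le2\zeta_n$. There $|\zeta_m/(\zeta-\zeta_m)|$ is at most $4\zeta_m/\zeta_n$ for $m<n$, and at most $2$ for $m>n$. Hence

$$\left|\frac{y_m\zeta_m}{\zeta-\zeta_m}\right|\le Cr^{|m-n|}|y_n|,\qquad m\ne n, \tag{11}$$

and likewise for $\tilde y$. On the same annulus, $\zeta/(\zeta-\zeta_m)$ equals $1+O(r^{n-m})$ for $m<n$ and $O(r^{m-n})$ for $m>n$. Since the partial sums of the $e_m$ are bounded,

$$\Delta(\zeta)=\frac1\varepsilon+\frac{e_n\zeta_n}{\zeta-\zeta_n}+R_n(\zeta),\qquad R_n\text{ holomorphic},\quad|R_n|\le C. \tag{12}$$

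For small $\varepsilon$, (12) gives $|\varepsilon\Delta-1|\le1/2$ on the circles $\Gamma_n=\{|\zeta|=2\zeta_n\}$ and $\{|\zeta-\zeta_n|=\zeta_n/2\}$. By the argument principle, $\Delta$ has as many zeros as poles inside each of these circles. It therefore has exactly one zero $\bar\zeta_n$ in each disc $|\zeta-\zeta_n|<\zeta_n/2$, and no other zeros. This zero is simple, and it is real by conjugate symmetry.

Write $Y_1,\tilde Y_1$ for the functions obtained with $u=v\equiv1$. From (11), (12) and Cauchy's estimate for $R_n'$,

$$\bar\zeta_n-\zeta_n=-e_n\varepsilon\zeta_n(1+O(\varepsilon)),\qquad\Delta'(\bar\zeta_n)=-\frac{e_n(1+O(\varepsilon))}{\varepsilon^2\zeta_n},\qquad Y_1(\bar\zeta_n)=-\frac{e_ny_n(1+O(\varepsilon))}{\varepsilon}. \tag{13}$$

The last formula also holds for $\tilde Y_1$, with $\tilde y_n$ in place of $y_n$.

*Step 3: the other mixtures.* Define

$$B_{nm}=\frac{y_m\zeta_m}{(\bar\zeta_n-\zeta_m)Y_1(\bar\zeta_n)},\qquad\bar F^{1n}=\sum_mB_{nm}F^{1m},$$

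and define $\bar F^{2n}$ in the same way from $\tilde y$ and the $F^{2m}$. The rows of $B$ sum to one. By (11) and (13),

$$|B_{nm}-1\{n=m\}|\le C\varepsilon r^{|n-m|}. \tag{14}$$

Since $5r<1$, we have $\sum_mr^{|n-m|}5^{-|i-m|}\le C5^{-|i-n|}$. With (10) and (14), this gives $\bar F^{jn}(i)=F^{jn}(i)(1+O(\varepsilon))$. The $\bar F^{jn}$ are therefore probability distributions for small $\varepsilon$. By (13),

$$\kappa_n:=-\frac{Y_1(\bar\zeta_n)\tilde Y_1(\bar\zeta_n)}{\bar\zeta_n\Delta'(\bar\zeta_n)}=|y_n\tilde y_n|(1+O(\varepsilon))>0.$$

Complete the model by $\bar{\mathbb P}(X_3=1|n)=1/(1+\bar\zeta_n)$ and $\bar\pi^n\propto\kappa_n(1+1/\bar\zeta_n)$.

*Step 4: observational equivalence.* Let $u_m=F^{1m}(S_1)$ and $v_m=F^{2m}(S_2)$ for arbitrary sets $S_1,S_2$. Define $\bar u_n,\bar v_n$ analogously. Then $Y_u(\bar\zeta_n)=\bar u_nY_1(\bar\zeta_n)$ and $\tilde Y_v(\bar\zeta_n)=\bar v_n\tilde Y_1(\bar\zeta_n)$. By (9), $Y_u(0)=\tilde Y_v(0)=0$. For $a_0,a_1\in\{0,1\}$, the function

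$$\frac{Y_u(\zeta)\tilde Y_v(\zeta)(a_1+a_0\zeta)}{\zeta^2\Delta(\zeta)}$$

is therefore regular at zero. It has at most simple poles at the $\zeta_m$ and $\bar\zeta_m$, and no other poles. By (11) and (12), its integral over $\Gamma_n$ is $O(|y_n\tilde y_n|)$, which tends to zero. Its residues thus sum to zero, that is,

$$\sum_m|y_m\tilde y_m|\,u_mv_m\Big(\frac{a_1}{\zeta_m}+a_0\Big)=\sum_n\kappa_n\,\bar u_n\bar v_n\Big(\frac{a_1}{\bar\zeta_n}+a_0\Big).$$

Taking $u=v\equiv1$ and $a_0=a_1=1$ shows that the normalizing constants of $\pi$ and $\bar\pi$ agree. Taking $(a_0,a_1)=(1,0)$ and $(0,1)$ then gives $F=\bar F$.

Assumption 1 holds because the $\bar\zeta_n$ are distinct. The largest success probability is $1/(1+\bar\zeta_0)$, and it determines $\varepsilon$ through $\Delta(\bar\zeta_0)=0$. Different values of $\varepsilon$ therefore give different models. This proves (a).

*Step 5: the rates.* The function $Y_u(\zeta)/(\zeta\Delta(\zeta))$ has poles only at the $\bar\zeta_n$, and its integral over $\Gamma_n$ is $O(|y_n|)$. Summing its residues gives

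$$\sum_n\bar y_n\bar F^{1n}=0,\qquad\bar y_n:=\frac{Y_1(\bar\zeta_n)}{\varepsilon\bar\zeta_n\Delta'(\bar\zeta_n)}=y_n(1+O(\varepsilon)).$$

For $x\in\ell^1$, (8) and (9) imply $\|\sum_mx_mF^{1m}\|\ge\frac13\inf_\lambda\|x-\lambda y\|_1$. By (14), $\|xB\|_1\ge\|x\|_1/2$ for small $\varepsilon$. Since $\sum_m(\bar yB)_mF^{1m}=0$, the vector $\bar yB$ is a nonzero multiple of $y$. Consequently,

$$\Big\|\sum_nx_n\bar F^{1n}\Big\|\ge\tfrac13\inf_\lambda\|(x-\lambda\bar y)B\|_1\ge\tfrac16\inf_\lambda\|x-\lambda\bar y\|_1. \tag{15}$$

Suppose $|x_n|\le\bar\pi^n$ for all $n$ and the left side of (15) is at most $\delta$. Choose $\lambda$ with $\|x-\lambda\bar y\|_1\le6\delta$. The $n$th coordinate gives $|\lambda\bar y_n|\le\bar\pi^n+6\delta$. Because $|\bar y_n|\asymp s_n$ and $\bar\pi^n\asymp s_nt_n$,

$$\|x\|_1\le C|\lambda|+6\delta\le C(t_n+\delta/s_n).$$

The argument for $X_2$ is the same. This proves (b).

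Finally, let $\|x\|_1=1$, with $x$ supported on the first $n$ components $0,\dots,n-1$. For every $\lambda$,

$$\|x-\lambda\bar y\|_1\ge\max\{|\lambda\bar y_n|,\ 1-|\lambda|\,\|\bar y\|_1\}\ge s_n/C.$$

Thus $\sigma_{1n}\ge s_n/C$, and similarly $\sigma_{2n}\ge t_n/C$. Also $\tau_n\asymp s_{n-1}t_{n-1}$. For the geometric sequences in (c), $\rho_n$ is therefore bounded. Choosing $s_n\asymp\sqrt\delta$ in (5) gives the rate $\sqrt\delta$. □

### 7.3 Proof of Proposition 2

By Lemma 1, there are functions $g_i$ of $X_1$ and $f_i$ of $X_2$, $i=0,\dots,l$, such that

$$E|h_i-A_1g_i|\le a,\quad\|g_i\|_\infty\le a/\delta,\qquad\bar E|\bar h_i-\bar A_2f_i|\le b,\quad\|f_i\|_\infty\le b/\delta.$$

Since $a,b\ge\delta$, we may take $g_0=g$ and $f_l=f$.

For $1\le i\le l$ we have $h_i=h_{i-1}A_3c_i$. Conditional independence in the first model gives

$$|E[g_if_i]-E[g_{i-1}f_ic_i]|=\big|E[(A_1g_i-A_1g_{i-1}\,A_3c_i)\,A_2f_i]\big|\le2ab/\delta.$$

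We also have $\bar h_{i-1}=\bar h_i\bar A_3c_i$. In the second model, therefore,

$$|\bar E[g_{i-1}f_ic_i]-\bar E[g_{i-1}f_{i-1}]|=\big|\bar E[\bar A_1g_{i-1}\,(\bar A_2f_i\,\bar A_3c_i-\bar A_2f_{i-1})]\big|\le2ab/\delta.$$

Put $\eta=\|F-\bar F\|$. Replacing $\bar E$ by $E$ in the expectation of any of these observable products changes it by at most $\eta ab/\delta^2$. Hence

$$|E[g_if_i]-E[g_{i-1}f_{i-1}]|\le4ab/\delta+2\eta ab/\delta^2.$$

At the two ends of the chain,

$$|\psi-E[g_lf_l]|\le a\le ab/\delta,\qquad|\bar\psi-E[g_0f_0]|\le b+\eta ab/\delta^2\le ab/\delta+\eta ab/\delta^2.$$

Summing these bounds gives (7). □

### 7.4 Proof of Proposition 3

*Sufficiency.* Take two members of the class with $F=\bar F$. In Proposition 2, $a=O(\varphi_1(\delta))$ and $b=O(\varphi_2(\delta))$. By (3) and (7), all the moments (6) agree.

It remains to show that these moments determine a model that satisfies Assumption 1. Let $c_1,c_2,\dots$ be the indicators of a countable generating algebra for $X_3$, and put $P(z)=(A_3c_i(z))_{i\ge1}\in[0,1]^{\mathbb N}$. For sets $S_1,S_2$, consider the finite measure

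$$S\mapsto\mathbb P(P(Z)\in S,\ X_1\in S_1,\ X_2\in S_2).$$

Its mixed moments are of the form (6), and they determine it by the Stone–Weierstrass theorem. So the distribution of $(P(Z),X_1,X_2)$ is determined.

The vector $P(z)$ determines $F^3(\cdot|z)$. By Assumption 1, $P$ is an injective Borel map between standard Borel spaces, so $P(Z)$ and $Z$ generate the same $\sigma$-field. The conditional distribution of $X_j$ given $P(Z)$ is therefore $F^j(\cdot|Z)$. This determines the model up to relabelling.

*Necessity, countable $Z$.* If (3) fails, then $\varphi_*(\delta):=\delta/\varphi_1(\delta)\le C\varphi_2(\delta)$ on $(0,1]$. The function $\varphi_*$ is continuous and nondecreasing, and it tends to zero with $\delta$.

We use a discretization familiar from interpolation theory (Janson, 1981). Let $r=1/20$ and $\delta_1=1$. Let $\delta_{n+1}$ be the largest $\delta<\delta_n$ such that

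$$\varphi_1(\delta)\le r\varphi_1(\delta_n)\quad\text{and}\quad\varphi_*(\delta)\le r\varphi_*(\delta_n).$$

By continuity, at least one of these is an equality. Apply Proposition 1 with $t_n=\varphi_1(\delta_n)$ and $s_n=\varphi_*(\delta_n)$, and note that $s_nt_n=\delta_n\to0$.

Let $\delta_{n+1}\le\delta\le\delta_n$. If $t_{n+1}=rt_n$, then

$$t_n+\frac\delta{s_n}\le2t_n\le\frac{2\varphi_1(\delta)}r,\qquad s_{n+1}+\frac{\delta}{t_{n+1}}\le\frac{2\delta}{rt_n}\le\frac{2\varphi_*(\delta)}r.$$

If $s_{n+1}=rs_n$, the same inequalities hold with $(t,\varphi_1)$ and $(s,\varphi_*)$ interchanged. In either case, (5) gives $\Omega_j\le C\varphi_j$. The mixtures of Proposition 1 therefore belong to the class.

*Necessity, continuous $Z$.* In each of these mixtures, let $m$ denote the random label. Take $U$ uniform on $(0,1)$ and standard Laplace variables $\epsilon_1,\epsilon_2,\epsilon_3$, all independent of each other and of the mixture. Put $Z=m+U$ and $W_j=U+\epsilon_j$, and replace $X_j$ by $(X_j,W_j)$. Then $Z$ has a bounded density and Assumption 1 holds. The models remain distinct and observationally equivalent.

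The Laplace density is the Green function of $1-d^2/du^2$. Thus every $h\in\mathcal H_j$, viewed as a function of $(m,u)$ with $u\in\mathbb R$, has two weak derivatives in $u$ that are bounded uniformly in $m$. Moreover $h(m,u)=E[H(m,u+\epsilon_j)]$, where $H=h-\partial_u^2h$ is bounded.

Let $w$ be admissible in the definition of $\omega_j(h,\delta)$, and put

$$w^*(m,v)=E[w|m,W_j=v],\qquad \delta^*(v)=\Big\|\sum_m\pi^mw^*(m,v)F^{jm}\Big\|.$$

Since $m$ and $W_j$ are independent, admissibility gives $E\,\delta^*(W_j)\le\delta$. By Jensen's inequality,

$$|E[hw]|=|E[H(m,W_j)w^*(m,W_j)]|\le C\|H\|_\infty E\,\varphi_j(\delta^*(W_j))\le C\|H\|_\infty\varphi_j(\delta).$$

The extended models therefore belong to the class. □

### 7.5 Proof of Proposition 4

Let $w$ be admissible in the definition of $\Omega_j(\delta)$. Then $\|\sum_{m\le n}\pi^mw_mF^{jm}\|\le\delta+\tau_{n+1}$, so

$$\Omega_j(\delta)\le(\delta+\tau_{n+1})/\sigma_{jn}+\tau_{n+1}.$$

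Since $\sigma_{jn}\le1$, it follows that

$$Q_j(\delta):=\delta+\Omega_j(\delta)\le4\delta/\sigma_{jn}\qquad\text{whenever }\tau_{n+1}\le\delta. \tag{16}$$

For an infinite mixture, choose $n$ with $\tau_{n+1}\le\delta<\tau_n$. Then $Q_1Q_2/\delta\le16\rho_n$, and $n\to\infty$ as $\delta\to0$. For a finite mixture, taking $n=M$ gives $Q_1Q_2/\delta=O(\delta)$. Under the hypotheses, therefore,

$$\frac{Q_1\bar Q_2}{\delta}\cdot\frac{Q_2\bar Q_1}{\delta}=\frac{Q_1Q_2}{\delta}\cdot\frac{\bar Q_1\bar Q_2}{\delta}\to0.$$

The smaller of the two factors on the left tends to zero. Apply Proposition 2, interchanging $X_1$ and $X_2$ when the second factor is the smaller one. All the moments (6) agree, and Section 7.4 shows that the mixtures are the same up to relabelling. The last assertion follows from Proposition 1(c). □

### 7.6 Proofs of Corollaries 1 and 2

For Corollary 1, fix $j$ and $n$. For each $m\le n$, condition on the other $n-1$ components among the first $n$. In the space given by Assumption 2, choose a function $g_m$ of sup norm one whose integral vanishes under each of them. Then

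$$\Big\|\sum_{i\le n}x_iF^{ji}\Big\|\ge|x_m|\,\Big|\int g_m\,dF^{jm}\Big|.$$

With probability at least $1-n^{-2}$, all $n$ of these integrals exceed $n^{-3}/D_n$ in absolute value. A vector with $\|x\|_1=1$ has a coordinate of size at least $1/n$. By the Borel–Cantelli lemma, almost surely $\sigma_{jn}\ge n^{-4}/D_n$ for all large $n$.

Next, $\tau_n=\prod_{i<n}(1-V_i)$. Thus $\tau_n/E\tau_n$ is a nonnegative martingale, and it is almost surely bounded. We have

$$E\tau_n=\prod_{i<n}\frac{\alpha+id}{\alpha+id+1-d}.$$

This decays geometrically if $d=0$, and it is $O(n^{1-1/d})$ if $d>0$. In both cases of the corollary, $\rho_n=O(n^8D_n^2E\tau_n)\to0$. The $F^{3m}$ are almost surely distinct because their law is atomless. Proposition 4 applies.

For Corollary 2, every $h\in\mathcal H_j$ lies in $C^\gamma$, since this space is an algebra. Convolve $h$ at scale $t\le1$ with a smooth, compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,\lfloor\gamma\rfloor$. The result $h_t$ satisfies

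$$\|h-h_t\|_\infty\le Ct^\gamma,\qquad\|h_t\|_{C^{\beta_j}}\le Ct^{\gamma-\beta_j}.$$

Assumption 3 and Lemma 1 give $\omega_j(h,\delta)\le C(t^\gamma+\delta t^{\gamma-\beta_j})$. Taking $t=\delta^{1/\beta_j}$ shows that $X_j$ is complete at rate $\delta^{\gamma/\beta_j}$. Proposition 3 applies. □

### 7.7 Proof of Proposition 5

Consider any member of $\mathcal K$. If it has fewer than $n$ components, use all of them in what follows. When $\|x\|_1=1$, the density of $\sum_{m\le n}x_mF^{jm}$ is $K$-Lipschitz. It is therefore within $K/J\le n^{-K}/(2K)$, in $L^1$, of its average over the $J$ intervals. After the data are grouped into cells, the smallest singular values are still at least $n^{-K}/(2K)$.

Take $\delta=1/N$, so that $\tau_{n+1}\le\delta$. By (16), every grouped model satisfies $Q_j(\delta)\le8Kn^K\delta$. Grouping does not change $\psi$. Let $\eta$ be the $\ell^1$ distance between the true and fitted tables. Proposition 2 gives

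$$|\hat\psi-\psi|\le64(2l+1)K^2n^{2K}(2/N+\eta).$$

By the choice of the fitted model, $\eta$ is at most $1/N$ plus twice the distance between the empirical and true tables. There are $O(J^2)$ cells, so $E\eta=O(J/\sqrt N)$. Since $J=O(n^K)$ and $n=O(\log N)$, the result follows. □
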